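# Tree-reweighted sum-product in polynomial time - schedules for bounded degree and bounded interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree-reweighted (TRW) free energy is convex, yet the sum-product updates designed to minimize it can oscillate. Meltzer, Globerson and Weiss showed that a suitable update order makes them converge when the trees are monotonic chains. We study how fast the unmodified, undamped updates can be made to converge for an arbitrary mixture of trees.

We consider pairwise models of degree at most $D$ whose reweighted interactions have strength at most $B$, where $B$ and $D$ are arbitrary constants. For every mixture of trees on $n$ nodes we construct a schedule of at most $n^{C(B,D)}$ parallel rounds that halves the distance to the fixed point. On graphs of subexponential growth, such as grids, a number of rounds independent of $n$ suffices, and one schedule serves all mixtures. There TRW reaches accuracy $\delta$ in $O(n\log(n/\delta))$ message updates. On general graphs a polynomial number of rounds is unavoidable: for each $\eta>0$ and large enough $B$, some graphs of degree three require $n^{1/2-\eta}$ rounds from any schedule that serves all models of strength $B$.

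## 1 Introduction

Convex free energies were introduced to make approximate inference reliable. A leading example is the tree-reweighted (TRW) free energy of Wainwright, Jaakkola and Willsky [17], which is defined by a distribution over spanning trees. It has a unique minimum, and this minimum gives an upper bound on the partition function. It also comes with message updates that are almost identical to belief propagation.

Convexity does not make these updates converge. Globerson and Jaakkola [6] report a failure on a grid with the uniform distribution over spanning trees. One response has been to change the algorithm [5, 6, 9], or to damp it [10, 17]. Another has been to give conditions on the potentials under which the updates are a contraction [15]. For ordinary belief propagation, rates beyond the contractive regime are known for ferromagnetic Ising models [12].

Meltzer, Globerson and Weiss [14] found a third response. Building on Kolmogorov's TRW-S [13], they proved that the original sum-product updates converge under a forward and backward scan, provided that the trees are chains that respect a common node ordering. They asked whether scheduling can do the same for a wider class of algorithms. The chain condition is restrictive. A node ordering admits at most one spanning tree that is a monotonic chain, so no proper mixture of spanning trees satisfies it.

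Here we show that scheduling alone makes TRW a polynomial time algorithm for every mixture of trees. We assume a pairwise model of degree at most $D$ whose reweighted interactions have strength at most $B$. Neither constant has to be small, and the fields and alphabets are unrestricted. Under these assumptions we prove three results.

- On every graph, a schedule of $n^{C(B,D)}$ parallel rounds halves the error (Theorem 1).
- On graphs of subexponential growth, a constant number of rounds halves the error, and the schedule does not depend on the trees. A constant number also suffices when the edge weights at each node sum to at most two (Theorem 2).
- For large $B$ there are graphs of degree three on which halving the error in all models takes almost $\sqrt n$ rounds, even with damping (Theorem 3).

Our schedules divide the edges into layers, and run through the lower layers between consecutive updates of a higher one, as in a multigrid cycle [8]. The cost is exponential in the number of layers. A polynomial bound therefore needs two facts: each layer must take only a constant number of repetitions, however deep it lies, and there must be only $O(\log n)$ layers. We prove the first in Section 3 from a convexity condition on the layers. We prove the second in Section 4, by ranking the nodes according to a discounted count of their descendants.

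Several ingredients are borrowed. We analyze a parallel update by a symmetric function of two consecutive states. This device goes back to Goles and Olivos [7], and double covers play a similar role in [16]. The rate argument for the resulting alternating minimization is standard (see [1]). We write the free energy through oriented trees as in [6]. Lemma 1 is a form of the maximal correlation ribbon of [3], and we balance the layers with the Beck–Fiala theorem [2].

## 2 TRW updates and the free energy

Let $G=(V,E)$ be a graph with $n\ge2$ nodes and maximum degree at most $D$. We consider a model
$$p(x)\propto\exp\Big(\sum_{i\in V}\theta_i(x_i)+\sum_{e=ij\in E}\theta_e(x_i,x_j)\Big)$$
with finite alphabets and finite potentials. Let $\tau$ be a random forest in $G$, for instance a random spanning tree. The edge weights are $\rho_e=\Pr[e\in\tau]$, and we assume that they are positive.

Put $J_e=\theta_e/\rho_e$ and $\operatorname{osc}f=\max f-\min f$. For $B>0$, the model is **$B$-bounded** if $\operatorname{osc}J_e\le B$ for every edge. All models below are $B$-bounded. Unless stated otherwise, a *constant* depends only on $B$ and $D$. The letter $C$ denotes a constant that may change between occurrences.

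### 2.1 Rounds and schedules

Functions of a single variable $x_i$ are taken modulo additive constants. Let $\pi_i\propto e^{\theta_i}$, and set $\|f\|^2=\operatorname{Var}_{\pi_i}f$. When a representative of $f$ is needed we use the one with mean zero under $\pi_i$.

An *array* $z$ on $F\subseteq E$ consists of a function $z_{e,i}(x_i)$ for each $e\in F$ and each endpoint $i$ of $e$. For node distributions $b=(b_i)$ we write
$$\|z\|_F^2=\sum_{e\in F}\sum_{i\in e}\rho_e\|z_{e,i}\|^2,\qquad \langle z,b\rangle_F=\sum_{e\in F}\sum_{i\in e}\rho_e\langle z_{e,i},b_i\rangle ,$$
where $\langle f,b_i\rangle=\sum_{x_i}f(x_i)b_i(x_i)$. A family $h=(h_i)$ of node functions is regarded as the array $h_{e,i}=h_i$.

The log-messages form an array $\mu$ on $E$, in which $\mu_{e,i}$ is sent to $i$ along $e$. They define the beliefs
$$h_i(\mu)=\theta_i+\sum_{e\ni i}\rho_e\mu_{e,i},\qquad b_i\propto e^{h_i(\mu)} .$$
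The TRW update of [17] is
$$\mu\leftarrow T\big(h(\mu)-\mu\big),\qquad (Tw)_{e,j}(x_j)=\log\sum_{x_i}e^{J_e(x_i,x_j)+w_{e,i}(x_i)}\quad(e=ij).\tag{1}$$
A **round** on $F$ applies Eq. 1 simultaneously to both messages of every edge in $F$, and keeps the other messages. A **schedule** is a finite sequence of rounds.

An array is *bounded* if each entry has oscillation at most $B$. Every output of $T$ is bounded. So one round on $E$ makes any messages bounded, and they stay bounded afterwards.

Eq. 1 has a unique fixed point $\mu^*$ (Lemma 2). We call a schedule **halving** for $(G,\rho,B)$ if, in every $B$-bounded model, it takes any bounded messages $\mu$ to messages $\mu'$ with
$$\|\mu'-\mu^*\|_E\le\tfrac12\|\mu-\mu^*\|_E .$$

### 2.2 The free energy as a function of node beliefs

Let $S_i(b_i)=\sum_{x_i}b_i\log b_i$. For $e=ij$ let
$$\Lambda_e(u,v)=\log\sum_{x_i,x_j}e^{J_e(x_i,x_j)+u(x_i)+v(x_j)} .$$
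The gradient of $\Lambda_e$ is the pair of marginals of $b_e\propto e^{J_e+u+v}$. As for any minimal exponential family, it is a diffeomorphism from pairs $(u,v)$ modulo constants onto pairs of positive distributions. Its inverse is the gradient of the convex conjugate $\Lambda_e^*(b_i,b_j)$.

For $A\subseteq E$ define
$$\phi_e=\Lambda_e^*-S_i-S_j,\qquad \Phi_A(b)=\sum_i\big(S_i-\langle\theta_i,b_i\rangle\big)+\sum_{e\in A}\rho_e\phi_e .$$
Thus $\Phi_E$ is the TRW free energy after minimization over the pairwise beliefs. We also use
$$S_{i|j}=\phi_{ij}+S_i,\qquad S_F=\sum_{ij\in F}\rho_{ij}(S_i+S_j).$$
We write $f\succeq g$ if $f-g$ is convex on the positive beliefs.

Fix a rational $c\in[1-e^{-2B},1)$ and put $\beta_0=2c^2/(1+c^2)<1$. The first lemma says that an edge can pass convexity from one endpoint to the other at a discount.

**Lemma 1 The edge lemma:** *Let $0<\alpha<1$, and define $\alpha'$ by $1/\alpha'-1=(1/\alpha-1)/c^2$. Then*
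$$S_{i|j}\succeq\alpha S_i-\alpha'S_j .\tag{2}$$
*In particular $S_{i|j}$ is convex, and $S_{i|j}\succeq\alpha S_i-\beta_0\alpha S_j$ for $0\le\alpha\le1/2$.*

**Proof:** Let $b_e\propto e^{J_e+u+v}$ have marginals $b_i,b_j$. Any two of its conditional distributions of $x_i$ differ by a factor of at most $e^{2B}$, so $b_e\ge(1-c)\,b_i\otimes b_j$. Hence $b_e$ is a mixture of $b_i\otimes b_j$, with weight $1-c$, and another coupling of the same marginals. It follows that any $f(x_i)$ and $g(x_j)$ have correlation at most $c$. With $r=1/\alpha-1$,
$$\operatorname{Var}_{b_e}(f+g)\le(1+r)\operatorname{Var}_{b_i}f+\Big(1+\frac{c^2}r\Big)\operatorname{Var}_{b_j}g=\frac{\operatorname{Var}_{b_i}f}{\alpha}+\frac{\operatorname{Var}_{b_j}g}{1-\alpha'} .$$
The Hessians of $\Lambda_e^*$, $S_i$ and $S_j$ are the inverses of the three variance forms. Inverting gives $\Lambda_e^*\succeq\alpha S_i+(1-\alpha')S_j$, which is Eq. 2. Convexity follows by letting $\alpha\to0$. Finally, $\alpha'=\alpha c^2/(1-\alpha+\alpha c^2)\le\beta_0\alpha$ for $\alpha\le1/2$. □

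Choose a root in each component of $\tau$. Give node $i$ the term $K_i^\tau=S_{i|j}$ if it has a parent $j$ and $ij\in A$, and the term $K_i^\tau=S_i$ otherwise. Then
$$\Phi_A=\mathbb E_\tau\sum_iK_i^\tau-\sum_i\langle\theta_i,b_i\rangle .\tag{3}$$
Any given node can be made a root of every forest. So $\Phi_A\succeq S_i$ for each $i$, and therefore
$$\Phi_A\succeq\frac1n\sum_iS_i .\tag{4}$$

**Lemma 2** *Fix the messages outside $A$. There is exactly one choice of messages on $A$ that a round on $A$ leaves unchanged. These messages are bounded, and their beliefs are the unique critical point of $\Phi_A(b)-\langle\mu,b\rangle_{E\setminus A}$. They satisfy $(b_i,b_j)=\nabla\Lambda_e(w_{e,i},w_{e,j})$ for $e=ij\in A$, where $w=h(\mu)-\mu$.*

**Proof:** Suppose $(b_i,b_j)=\nabla\Lambda_e(w_{e,i},w_{e,j})$ for some $w$. This says that $\log b_i=w_{e,i}+(Tw)_{e,i}$, and likewise for $j$. Hence
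$$\nabla_i\phi_e(b)=w_{e,i}-\log b_i=-(Tw)_{e,i}.\tag{5}$$
So $\phi_e$ has a bounded gradient. Since $S_i$ has infinite slope at the boundary of the simplex, the function in the lemma has a positive minimizer. By Eq. 4 it has no other critical point.

If $\mu=Tw$ on $A$ with $w=h(\mu)-\mu$, then $h=w+Tw$ on $A$. This gives the last claim, and Eq. 5 gives $\mu_{e,i}=-\nabla_i\phi_e(b)$ on $A$. Substituting this into the definition of $h_i$ gives the critical point equation. Conversely, at the critical point define $\mu_{e,i}=-\nabla_i\phi_e(b)$ on $A$. Then $h(\mu)=\log b$, and Eq. 5 gives $\mu=T(h-\mu)$ on $A$. □

### 2.3 Local estimates

Call a function $f(x_i)$ *tame* if $\operatorname{osc}(f-\theta_i)\le B(D+1)$. Tame functions form a convex set. If $\mu$ is bounded, all entries of $h(\mu)$ and of $h(\mu)-\mu$ are tame. Put $\kappa=e^{B(2D+3)}$.

**Lemma 3** *(a) If $h_i,h_i'$ are tame, with distributions $b_i,b_i'$, then for every $f$*
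$$\langle h_i-h_i',b_i-b_i'\rangle\ge\kappa^{-1}\|h_i-h_i'\|^2,\qquad\langle f,b_i-b_i'\rangle\le\kappa\|f\|\,\|h_i-h_i'\| .$$
*(b) At tame pairs, the Hessian of $\Lambda_e$ lies between $\kappa^{-1}$ and $\kappa$ times the form $\|f\|^2+\|g\|^2$.*

*(c) The map $T$ is $\kappa$-Lipschitz on tame arrays.*

**Proof:** The distribution of a tame function is within a factor $\kappa$ of $\pi_i$. For tame $u,v$, the distribution proportional to $e^{J_e+u+v}$ is within a factor $\kappa$ of $\pi_i\otimes\pi_j$. Since $\operatorname{Var}f=\min_t\mathbb E(f-t)^2$, variances change by at most the same factor. This proves (b), and (a) follows by integrating along the segment from $h_i'$ to $h_i$.

The derivative of an entry of $T$ in the direction $f$ is $\mathbb E[f\mid x_j]$, under a conditional distribution that is at most $\kappa\pi_i$. For $f$ of mean zero, its square is at most $\kappa\|f\|^2$ at every $x_j$. This proves (c). □

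**Lemma 4 The sensitivity lemma:** *Let $\Psi$ be differentiable, with $\Psi\succeq\frac14S_F$ and $\Psi\succeq\frac14S_{F'}$. Let $b$ and $b'$ be critical points of $\Psi-\langle z,\cdot\rangle_F$ and $\Psi-\langle z',\cdot\rangle_F$, with tame logarithms $h$ and $h'$. Then*
$$\|h-h'\|_{F'}\le4\kappa^2\|z-z'\|_F .$$

**Proof:** The gradient of $\Psi-\frac14S_{F'}$ is monotone. With Lemma 3(a) this gives
$$\frac1{4\kappa}\|h-h'\|_{F'}^2\le\langle z-z',b-b'\rangle_F\le\kappa\|z-z'\|_F\,\|h-h'\|_F .$$
The same inequality with $F$ in place of $F'$ gives $\|h-h'\|_F\le4\kappa^2\|z-z'\|_F$. Substitute this on the right. □

## 3 Layerings and nested schedules

Let $F_1,\dots,F_k$ partition $E$, and put $E_a=F_1\cup\dots\cup F_a$. For $0<\varepsilon\le1/4$, we call the partition an **$\varepsilon$-layering** if
$$\Phi_{E_a}\succeq(1-\varepsilon)S_{F_\ell}\qquad\text{for all }0\le a<\ell\le k.\tag{6}$$
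Lemma 1 gives $\phi_{ij}\succeq-\frac12(S_i+S_j)$, so $\Phi_{E_\ell}\succeq(\frac12-\varepsilon)S_{F_\ell}$. Thus a layering also satisfies
$$\Phi_{E_a}\succeq\tfrac14S_{F_\ell}\qquad\text{whenever }a\le\ell.\tag{7}$$

---

**Algorithm 1** The nested schedule with $N$ repetitions

Pass(0) does nothing. For $\ell\ge1$, Pass($\ell$) is:

1. Run Pass($\ell-1$).
2. Repeat $N$ times: perform one round on $F_\ell$, then run Pass($\ell-1$).

---

Pass($k$) has $(N+1)^k-1$ rounds. We show that $\varepsilon$ and $N$ can be taken to be constants. Eq. 4 would be too weak for this, since it loses a factor of $n$. We therefore measure each layer against its own target.

Let $\Pi_a\mu$ be obtained from $\mu$ by replacing the messages on $E_a$ with the fixed point of Lemma 2, and let $\Pi_0\mu=\mu$. The *error of layer $a$* is
$$\Delta_a(\mu)=\|\mu-\Pi_a\mu\|_{F_a}.$$
It depends only on the layers $a,\dots,k$. The influence of one layer on another is bounded by a constant, however far apart they are.

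**Lemma 5** *Let $0\le a<\ell$. Let $\mu,\mu'$ be bounded, and equal on every layer above $a$ except possibly $F_\ell$. Then*
$$\|h(\Pi_a\mu)-h(\Pi_a\mu')\|_{F_m}\le C\|\mu-\mu'\|_{F_\ell}\qquad(m\ge\max(a,1)),\tag{8}$$
$$\|\Pi_a\mu-\Pi_a\mu'\|_{F_a}\le C\|\mu-\mu'\|_{F_\ell}\qquad(a\ge1).\tag{9}$$

**Proof:** Eq. 8 follows from Lemma 2, Lemma 4 and Eq. 7. For Eq. 9, write $h,h'$ for the two log-beliefs, and put $w=h-\Pi_a\mu$ and $w'=h'-\Pi_a\mu'$. The last claim of Lemma 2 and Lemma 3 give
$$\kappa^{-1}\|w-w'\|_{F_a}^2\le\langle w-w',b-b'\rangle_{F_a}\le\kappa\|w-w'\|_{F_a}\|h-h'\|_{F_a}.$$
So the left side of Eq. 9 is at most $(1+\kappa^2)\|h-h'\|_{F_a}$, and Eq. 8 applies. □

We now study one layer $F=F_\ell$, as if the layers below it were solved exactly after each round. Fix bounded messages on the layers above $\ell$. For bounded messages $z$ on $F$, let $\bar h(z)$ be the log-beliefs after applying $\Pi_{\ell-1}$. The idealized round is
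$$Mz=T\big(\bar h(z)-z\big).$$
Its fixed point $z^*$ is the restriction of $\Pi_\ell\mu$ to $F$.

**Lemma 6 The two-copy lemma:** *There are constants $\varepsilon\in(0,1/4]$, $\lambda\in[1/2,1)$ and $C$ with the following property. For every $\varepsilon$-layering, every $\ell$ and all bounded messages above $\ell$, there is a $C$-Lipschitz function $\mathcal V$ on the bounded arrays on $F$ such that*
$$\|z-z^*\|_F\le\mathcal V(z)\le C\|z-z^*\|_F,\qquad\mathcal V(Mz)\le\lambda\mathcal V(z).$$

**Proof:** We omit the subscript $F$ from norms. We choose $\varepsilon$ at the end, and no earlier constant depends on it.

*Step 1: a regularized round.* Let $h^*=\bar h(z^*)$ and
$$\Psi(b)=\Phi_{E_{\ell-1}}(b)-\langle\mu,b\rangle_{E\setminus E_\ell}+\varepsilon\big(S_F(b)-\langle h^*,b\rangle_F\big).$$
By Eq. 6, $f=\Psi-S_F$ is convex. Let $\tilde b(z)$ minimize $\Psi-\langle z,\cdot\rangle_F$. As in Lemma 2, this minimizer is unique and positive. Put
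$$\tilde h(z)=\log\tilde b(z),\qquad\tilde w(z)=\tilde h(z)-z,\qquad\tilde Mz=T\tilde w(z).$$

Let $d_i$ be the total weight of the edges of $F$ at $i$. By Eq. 5, the critical point equation has the form
$$(1+\varepsilon d_i)(\tilde h_i-\theta_i)=\varepsilon d_i(h_i^*-\theta_i)+\sum_{e\ni i}\rho_e\zeta_{e,i}$$
with $\zeta$ bounded. Hence $\operatorname{osc}(\tilde h_i-\theta_i)\le BD$, so $\tilde h$ and $\tilde w$ are tame. By Lemmas 4 and 3(c), the maps $\tilde h$, $\tilde w$ and $\tilde M$ are $C$-Lipschitz.

The term multiplied by $\varepsilon$ has zero gradient where $\log b=h^*$. So $\tilde h(z^*)=h^*$ and $\tilde Mz^*=z^*$. Moreover, $\tilde b(z)$ is the critical point of the unregularized problem with $z$ replaced by $z-\varepsilon(\tilde h(z)-h^*)$. Lemma 4 therefore gives
$$\|Mz-\tilde Mz\|\le C\varepsilon\|\tilde h(z)-h^*\|\le C\varepsilon\|z-z^*\| .\tag{10}$$

*Step 2: the regularized round is an alternating minimization.* For arrays $w,w'$ on $F$ define
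$$\varphi(w)=\sup_b\big[-\langle w,b\rangle_F-f(b)\big],$$
$$\Gamma(w,w')=\sum_{e=ij\in F}\rho_e\big[\Lambda_e(w_{e,i},w'_{e,j})+\Lambda_e(w'_{e,i},w_{e,j})\big],$$
$$\mathcal L(w,w')=\varphi(w)+\varphi(w')+\Gamma(w,w').$$
This describes two copies of the lower layers, joined crosswise by the edges of $F$. The function $\mathcal L$ is finite, convex and symmetric.

Fix $w'$, and let $z=Tw'$, $w=\tilde w(z)$ and $b=\tilde b(z)$. The gradient of $S_F$ at $b$ is $\langle\tilde h(z),\cdot\rangle_F$. So $b$ is a critical point of the convex function $f+\langle w,\cdot\rangle_F$, and it attains the supremum defining $\varphi(w)$. Thus $-\langle\cdot,b\rangle_F$ is a subgradient of $\varphi$ at $w$.

The derivative of $\Gamma$ in $w_{e,i}$ is $\rho_e$ times the distribution proportional to $\exp(w_{e,i}+(Tw')_{e,i})$. This distribution is $b_i$. The two contributions cancel, so
$$\tilde w(Tw')\ \text{ minimizes }\ \mathcal L(\cdot,w').\tag{11}$$
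For $w^*=\tilde w(z^*)$ the cancellation occurs in both arguments at $(w^*,w^*)$. This point therefore minimizes $\mathcal L$.

*Step 3: its rate.* Let $w^t=\tilde w(\tilde M^tz)$, and for $t\ge1$ let $g_t=\mathcal L(w^t,w^{t-1})-\mathcal L(w^*,w^*)$. By Lemma 3(b), on tame pairs $\mathcal L$ is $\kappa^{-1}$-strongly convex and $\nabla\Gamma$ is $\kappa$-Lipschitz. Symmetry and Eq. 11 give
$$g_t-g_{t+1}=\mathcal L(w^{t-1},w^t)-\mathcal L(w^{t+1},w^t)\ge\frac1{2\kappa}\|w^{t+1}-w^{t-1}\|^2 .$$
By Step 2, $\mathcal L$ has at $(w^{t+1},w^t)$ the subgradient
$$\big(0,\ \nabla_1\Gamma(w^t,w^{t+1})-\nabla_1\Gamma(w^t,w^{t-1})\big).$$
Its norm is at most $\kappa\|w^{t+1}-w^{t-1}\|$. Strong convexity now gives
$$g_{t+1}\le\frac{\kappa^3}2\|w^{t+1}-w^{t-1}\|^2\le\kappa^4(g_t-g_{t+1}).$$
Hence $g_{t+1}\le g_t/(1+\kappa^{-4})$. The first inequality and the Lipschitz bounds also give $g_2\le C\|z-z^*\|^2$. Since $\|w^t-w^*\|^2\le2\kappa g_t$, there is a constant $t_0$ such that $\|\tilde M^{t_0}z-z^*\|\le\frac12\|z-z^*\|$ for all bounded $z$.

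*Step 4: removing the regularization.* Set
$$\mathcal V(z)=\sum_{t=0}^{t_0-1}\|\tilde M^tz-z^*\| .$$
This function is $C$-Lipschitz and satisfies the stated two-sided bound. It also satisfies $\mathcal V(\tilde Mz)\le\mathcal V(z)-\frac12\|z-z^*\|$. By Eq. 10,
$$\mathcal V(Mz)\le\mathcal V(z)-\big(\tfrac12-C\varepsilon\big)\|z-z^*\| .$$
Choose a rational $\varepsilon\le1/4$ with $C\varepsilon\le1/4$, and use $\mathcal V(z)\le C\|z-z^*\|$. □

From now on $\varepsilon$ is the constant of Lemma 6. The next lemma removes the exact solves. It bounds a *sum* of errors by a *maximum*, and this is what keeps $N$ independent of the number of layers.

**Lemma 7 The nesting lemma:** *There are constants $N$ and $\gamma\le1/2$ such that, for every $\varepsilon$-layering and every $\ell$, if Pass($\ell$) takes bounded messages $\mu$ to $\mu'$ then*
$$\sum_{a\le\ell}\Delta_a(\mu')\le\gamma\max_{a\le\ell}\Delta_a(\mu).$$

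**Proof:** We use induction on $\ell$. For $\ell=0$ both sides are zero. Let $\ell\ge1$, and let $m$ be the maximum on the right. Let $\mu^0$ be the messages after step 1 of Algorithm 1, and $\mu^t$ those after the $t$-th repetition in step 2. Let $z^t$ be the restriction of $\mu^t$ to $F_\ell$, and put
$$X_t=\mathcal V(z^t),\qquad Y_t=\sum_{a<\ell}\Delta_a(\mu^t).$$
Then $X_0\le Cm$ and, by induction, $Y_0\le m$.

Note that $\Pi_a\mu^t=\Pi_{a-1}(\Pi_a\mu^t)$, and that $\mu^t$ and $\Pi_a\mu^t$ agree above layer $a$. So Eq. 8 gives
$$\|h(\mu^t)-h(\Pi_{\ell-1}\mu^t)\|_{F_\ell}\le\sum_{a<\ell}\|h(\Pi_{a-1}\mu^t)-h(\Pi_a\mu^t)\|_{F_\ell}\le CY_t .$$
By Lemma 3(c), $\|z^{t+1}-Mz^t\|_{F_\ell}\le CY_t$. Lemma 6 then gives $X_{t+1}\le\lambda X_t+CY_t$.

By Eq. 9, the round on $F_\ell$ increases each $\Delta_a$ with $a<\ell$ by at most $C\|z^{t+1}-z^t\|_{F_\ell}\le C(X_t+X_{t+1})$. The induction hypothesis gives $Y_{t+1}\le\gamma\big(Y_t+C(X_t+X_{t+1})\big)$.

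Thus there is a constant $K\ge1$, independent of $\ell$, $\gamma$ and $N$, such that
$$X_{t+1}\le\lambda X_t+KY_t,\qquad Y_{t+1}\le\gamma K(X_t+Y_t).$$
Take $\gamma=(1-\lambda)/(4K^2)$. Since $\lambda\ge1/2$,
$$X_{t+1}+2KY_{t+1}\le\frac{1+\lambda}2\,(X_t+2KY_t).$$
The sum in the lemma is at most $X_N+Y_N\le C\big(\frac{1+\lambda}2\big)^Nm$. This is at most $\gamma m$ for a constant $N$. □

**Lemma 8** *Given an $\varepsilon$-layering with $k$ layers, $Ck$ repetitions of Pass($k$) halve $\|\mu-\mu^*\|_E$ from any bounded start. They use at most $C^k$ rounds.*

**Proof:** Let $u_a=\|\mu-\mu^*\|_{F_a}$. Change the layers of $\mu$ above $a$ into those of $\mu^*$ one at a time. Since $\Pi_a\mu^*=\mu^*$, Eq. 9 gives $|\Delta_a-u_a|\le C\sum_{\ell>a}u_\ell$. Summing over $a$ gives the first bound below, and downward induction on $a$ gives the second:
$$\sum_a\Delta_a\le(1+Ck)\sum_au_a,\qquad\sum_au_a\le(1+C)^k\sum_a\Delta_a .$$
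Each pass halves $\sum_a\Delta_a$ by Lemma 7. So $j$ passes multiply $\|\mu-\mu^*\|_E$ by at most $k(1+Ck)(1+C)^k2^{-j}$. □

## 4 Constructing layerings with few layers

We now construct partitions that satisfy Eq. 6 in all $B$-bounded models at once. Each edge of a layer needs convexity at both endpoints. We draw it along the forests for a constant number of steps, after which Lemma 1 leaves only a small deficit. We then spread this deficit by a discounted random walk.

An *orientation* of $\rho$ is a nonnegative matrix $P$, supported on the edges, with
$$P_{ij}+P_{ji}=\rho_{ij},\qquad\sum_jP_{ij}\le1 .$$
Fix roots for the forests. Then $P_{ij}=\Pr[j\text{ is the parent of }i]$ is an orientation, but any orientation may be used below.

Put $\alpha_t=1/(1+\frac\varepsilon2c^{-2t})$, so that $\alpha_{t+1}=\alpha_t'$ in the notation of Lemma 1. Fix a constant $s\ge1$ with $\alpha_s/(1-\beta_0)\le\varepsilon/16$.

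Let $U\subseteq V$, let $E(U)$ be the set of edges inside $U$, and let $P_U$ be the restriction of $P$ to $U\times U$. For $e\in E(U)$ define two nonnegative vectors on $U$:
$$\sigma_e(j)=\alpha_s\Pr\big[e\in\tau,\text{ and $j$ is the $s$-th ancestor of the parent endpoint of }e\big],$$
$$\psi_e=\sum_{t\ge0}(\beta_0P_U^{\top})^t\sigma_e .$$
We call $\psi_e$ the *load* of $e$. The row sums of $P$ are at most one, so
$$\|\psi_e\|_1\le\varepsilon/16.\tag{12}$$
Distances between edges are graph distances between their nearest endpoints.

**Lemma 9 The load lemma:** *Let the edges of $F\subseteq E(U)$ be at pairwise distance greater than $2s$, and let $\sum_{e\in F}\psi_e\le\varepsilon/4$ at every node of $U$. Then $\Phi_A\succeq(1-\varepsilon)S_F$ for every $A\subseteq E(U)\setminus F$.*

**Proof:** Put $\sigma=\sum_{e\in F}\sigma_e$. We bound $\Phi_A$ in two ways.

First, fix $\tau$ and consider the terms $K_i^\tau$ of Eq. 3. Let $e\in F\cap\tau$ have child endpoint $i$ and parent endpoint $v_0$. Since $e\notin A$, the term of $i$ is $S_i\succeq\alpha_0S_i$. Follow the parents $v_0,v_1,\dots,v_t$ along edges of $A$, until $t=s$ or no further step is possible. By Eq. 2,
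$$\sum_{r<t}S_{v_r|v_{r+1}}\succeq\alpha_0S_{v_0}-\alpha_tS_{v_t}.$$
If $t<s$, the term of $v_t$ is $S_{v_t}$, and it covers the deficit. If $t=s$, the deficit $\alpha_sS_{v_s}$ remains, and $v_s\in U$.

All nodes used lie within distance $s$ of $e$, so no term is used twice. The unused terms are convex. Averaging over $\tau$ gives
$$\Phi_A\succeq\alpha_0S_F-\sum_{j\in U}\sigma(j)S_j .\tag{13}$$

Second, up to a linear function,
$$\Phi_A=\sum_i\Big[\Big(1-\sum_{j:\,ij\in A}P_{ij}\Big)S_i+\sum_{j:\,ij\in A}P_{ij}S_{i|j}\Big],$$
and every bracket is convex. Let $y=\frac2\varepsilon\sum_{e\in F}\psi_e$. Then $0\le y\le1/2$ and $y-\beta_0P_U^\top y=\frac2\varepsilon\sigma$. For each $i\in U$, apply Lemma 1 with $\alpha=y_i$ to the bracket of $i$. This gives
$$\Phi_A\succeq\sum_{i\in U}y_iS_i-\beta_0\sum_{i,j\in U}P_{ij}y_iS_j=\frac2\varepsilon\sum_{j\in U}\sigma(j)S_j .\tag{14}$$
Adding $\varepsilon/2$ times Eq. 14 to Eq. 13 gives $\Phi_A\succeq(1+\varepsilon/2)^{-2}S_F\succeq(1-\varepsilon)S_F$. □

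We say that $G$ has *growth $g$* if every ball of radius $t$ has at most $g(t)$ nodes. The growth is *subexponential* if $g(t)^{1/t}\to1$. In this case it is enough to keep the edges of each layer far apart.

**Lemma 10** *Let $G$ have subexponential growth $g$. There is a partition of $E$ into at most $k(B,g)$ classes that is an $\varepsilon$-layering for every $\rho$ and every $B$-bounded model.*

**Proof:** Take $D=g(1)$ and $U=V$. Choose $r\ge s$ with $\sum_{d>r}g(d)\beta_0^{d-s}\le1$. Color the edges greedily so that edges of one color are at distance greater than $2r$. The number of colors depends only on $r$ and $D$.

Fix a color class and a node $j$. At most one edge of the class is within distance $r$ of $j$, and its load at $j$ is at most $\varepsilon/16$. For an edge at distance $d>r$, only the terms $t\ge d-s$ contribute to $\psi_e(j)$, so $\psi_e(j)\le\frac\varepsilon{16}\beta_0^{d-s}$. The class has at most $g(d)$ such edges. The total load is thus at most $\varepsilon/8$, and Lemma 9 gives Eq. 6 for any order of the classes. □

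On a general graph, the loads of many distant edges can accumulate at a common ancestor. We place the edges near such ancestors in higher layers, so that the lower layers do not see them. Let $\beta=(1+\beta_0)/2$ and $\nu=(1-\beta)/(2D)$. With $\mathrm{Adj}$ the adjacency matrix of $G$, define
$$Q=\beta P+\nu\,\mathrm{Adj},\qquad\omega=\sum_{t\ge0}(Q^\top)^t\mathbf 1,\qquad W=\max_j\omega_j .$$
One can view $\omega_j$ as a discounted number of descendants of $j$. The row sums of $Q$ are at most $(1+\beta)/2$, so
$$1\le W\le\sum_j\omega_j\le\frac{2n}{1-\beta}.\tag{15}$$
The identity $\omega=\mathbf 1+Q^\top\omega$ also gives
$$\beta P^\top\omega\le\omega,\qquad\omega_j\ge\nu\,\omega_i\ \text{ for adjacent }i,j.\tag{16}$$

We use the Beck–Fiala theorem [2] in its standard vector form. If real vectors $v_1,\dots,v_m$ have $\ell_1$ norm at most $a$, then there are signs with $\|\sum_r\pm v_r\|_\infty\le2a$. For rational vectors the signs can be found in polynomial time.

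**Lemma 11 The layering lemma:** *For every $G$, $\rho$ and orientation $P$, there is a partition of $E$ into at most $C(1+\log W)$ classes that is an $\varepsilon$-layering for every $B$-bounded model.*

**Proof:** Let $U_m=\{j:\omega_j\le2^m\}$ and $R_m=E(U_m)\setminus E(U_{m-1})$. The sets $R_m$ with $0\le m\le\lceil\log_2W\rceil$ partition $E$. Fix $m$, and define $\sigma_e$ and $\psi_e$ with $U=U_m$.

Each $e\in R_m$ has an endpoint with $\omega>2^{m-1}$. If $\sigma_e(j)>0$, then $j$ is within distance $s+1$ of that endpoint, so $\omega_j\ge\nu^{s+1}2^{m-1}$ by Eq. 16. Also $\sigma_e(j)\le1$, and only a constant number of edges are within distance $s$ of $j$. Hence, on $U_m$,
$$\sum_{e\in R_m}\sigma_e\le C\,2^{-m}\omega .$$
The first part of Eq. 16 now gives, again on $U_m$,
$$\sum_{e\in R_m}\psi_e\le C\,2^{-m}\sum_{t\ge0}(\beta_0/\beta)^t\,\omega\le C_0$$
for a constant $C_0$.

By Eq. 12 and the Beck–Fiala theorem, any subset of $R_m$ with maximum load $x$ splits into two parts, each with maximum load at most $x/2+\varepsilon/16$. Splitting recursively $t$ times gives $2^t$ parts, each with maximum load at most $2^{-t}C_0+\varepsilon/8$. This is at most $\varepsilon/4$ for a constant $t$. Refine these parts by a greedy coloring in which edges of one color are at distance greater than $2s$. We have divided $R_m$ into a constant number of classes, each satisfying the hypotheses of Lemma 9 with $U=U_m$.

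List all classes in order of increasing $m$. If $F_\ell\subseteq R_m$ and $a<\ell$, then $E_a\subseteq E(U_m)\setminus F_\ell$. So Lemma 9 gives Eq. 6. □

## 5 Convergence rates

**Theorem 1** *For all $B$ and $D$ there is a constant $C$ with the following property. For every graph $G$ with $n\ge2$ nodes and degree at most $D$, and all positive edge weights $\rho$ given by a mixture of forests, there is a halving schedule for $(G,\rho,B)$ with at most $n^C$ undamped rounds. For fixed $B$ and $D$, it can be computed in polynomial time from a list of the forests with rational probabilities.*

**Proof:** By Lemma 11 and Eq. 15 there is an $\varepsilon$-layering with $k\le C\log n$. Apply Lemma 8. The construction only follows parent pointers, solves rational linear systems for $\omega$ and $\psi_e$, finds Beck–Fiala signs, and colors greedily. □

**Theorem 2** *(a) For every $B$ and every subexponential $g$ there is a number $R(B,g)$ with the following property. Every graph $G$ of growth $g$ has a single schedule of at most $R(B,g)$ undamped rounds that is halving for $(G,\rho,B)$ for all positive $\rho$ given by mixtures of forests.*

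*(b) Let $G$ have degree at most $D$, and let $\rho$ be such a weight vector with $\sum_{e\ni i}\rho_e\le2$ at every node. Then $(G,\rho,B)$ has a halving schedule of at most $C(B,D)$ undamped rounds.*

**Proof:** Part (a) follows from Lemmas 10 and 8. In part (b), $P_{ij}=\rho_{ij}/2$ is an orientation. For this choice $Q$ is symmetric, so $W\le2/(1-\beta)$. Apply Lemmas 11 and 8. □

Part (a) covers all subgraphs of a grid of fixed dimension. Part (b) covers the uniform distribution over spanning trees on connected vertex-transitive graphs of bounded degree, including expanders.

To obtain running times, start from $\mu=0$, for which $\|\mu-\mu^*\|_E\le B\sqrt n$, and repeat the halving schedule. Each round is Lipschitz and fixes $\mu^*$, so the whole sequence of messages converges. By Lemma 3(a), the total variation error of each node belief is at most $C\|\mu-\mu^*\|_E$. A round has at most $Dn$ message updates. Hence, for $\delta\le1/2$, all node beliefs are within $\delta$ of the TRW optimum after
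$$n^{C}\log(1/\delta)\ \text{ updates in Theorem 1},\qquad O\big(n\log(n/\delta)\big)\ \text{ updates in Theorem 2}.$$
These counts do not depend on the fields or on the alphabet sizes.

## 6 A lower bound

We now show that the polynomial in Theorem 1 cannot in general be replaced by $n^{o(1)}$. The bound also holds for *damped* schedules. In these, each new log-message is a convex combination of the old one and the result of Eq. 1, with coefficients fixed as part of the schedule. The example is a binary tree above the Kesten–Stigum threshold [11], with a short cycle at each pair of leaves.

We use Bernstein's inequality [4]. If a real polynomial $q$ of degree at most $r$ satisfies $|q|\le H$ on $[-\frac12,\frac12]$, then $|q'(u)|\le rH/\sqrt{1/4-u^2}$ inside this interval.

**Theorem 3** *For every $\eta>0$ there are a number $B$ and arbitrarily large graphs $G$ of maximum degree three, each with weights $\rho$ given by a mixture of two spanning trees, such that every halving schedule for $(G,\rho,B)$, damped or not, has at least $n^{1/2-\eta}$ rounds.*

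**Proof:** Take a complete binary tree of depth $L$ with root $o$. For each pair $v,\bar v$ of sibling leaves, add a node $v'$ adjacent to both. Then $n<3\cdot2^L$. Give the tree edges weight $1$ and the new edges weight $1/2$. These weights are the average of two spanning trees.

Use spins $x_i=\pm1$ and $J_e=\operatorname{artanh}(a_e)\,x_ix_j$. Set $a_e=a$ on the tree edges, where $a<1$ is fixed and $2a^2>1$. Set $a_e=u$ on the edges $vv'$, where $|u|\le1/2$, and $a_e=0$ on the edges $\bar vv'$. The only field is $\theta_o=tx_o$. All these models are $B$-bounded for $B=2\operatorname{artanh}a$.

Identify each function of a spin with its linear coefficient. Eq. 1 becomes
$$\mu_{e,j}\leftarrow\operatorname{artanh}\big(a_e\tanh(h_i-\mu_{e,i})\big).$$
Start from $\mu=0$, which is the fixed point when $t=0$. After $r$ rounds, the derivative of $h_o$ with respect to $t$ at $t=0$ is a polynomial $q(u)$ of degree at most $r$.

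Let $\chi(u)$ be the same derivative at the fixed point. It equals $(\mathcal H^{-1})_{oo}$, where $\mathcal H$ is the Hessian of $\Phi_E$ at the uniform beliefs, with the spin means as coordinates. Each node contributes $1$ to the diagonal of $\mathcal H$, and each edge contributes
$$\frac{\rho_e}{1-a_e^2}\begin{pmatrix}a_e^2&-a_e\\-a_e&a_e^2\end{pmatrix}.$$
The nodes and edges of the binary tree together contribute $\Sigma^{-1}$, where $\Sigma_{ij}=a^{\operatorname{dist}(i,j)}$. Eliminating $v'$ by a Schur complement adds $\gamma_u=u^2/(4-2u^2)$ to the diagonal entry of $v$. Hence $\chi(0)=1$ and $0<\chi\le1$.

Let $\xi$ be the indicator of the $2^{L-1}$ leaves $v$, scaled to unit length. Put $Z=2^{L-1}a^{2L}$ and $A_0=4a^2/(2a^2-1)$. Then
$$(\Sigma\xi)_o^2=Z,\qquad\xi^\top\Sigma\xi\le\sum_{d=0}^L(2a^2)^d\le A_0Z .$$
The added diagonal matrix dominates $\gamma_u\xi\xi^\top$. The Sherman–Morrison formula gives
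$$\chi(u)\le1-\frac{\gamma_uZ}{1+\gamma_uA_0Z}.$$
Let $u_1=Z^{-1/2}$, which is at most $1/4$ for large $L$. Since $\gamma_{u_1}Z\ge1/4$, we have $\chi(u_1)\le1-4\delta_0$, where $\delta_0=1/(16+4A_0)$.

Now take a halving schedule with $R$ rounds and repeat it $j$ times. Then
$$\|h_o-h_o^*\|\le\sqrt2\,2^{-j}\|\mu^*\|_E .$$
By Eq. 4 the eigenvalues of $\mathcal H$ are at least $1/n$. So each spin mean at the fixed point has derivative at most $n$ in absolute value at $t=0$. Since $\mu^*_{e,i}=-\nabla_i\phi_e$, the derivative of $\mu^*$ has norm at most $Cn^{3/2}$. Divide the last display by $|t|$ and let $t\to0$. This gives $|q-\chi|\le C2^{-j}n^{3/2}$ on $[-\frac12,\frac12]$, which is at most $\delta_0$ for some $j=O(\log n)$.

For this $j$, the polynomial $q$ has degree at most $jR$, satisfies $|q|\le2$ on $[-\frac12,\frac12]$, and drops by at least $2\delta_0$ between $0$ and $u_1$. Bernstein's inequality gives $|q'|\le5jR$ on $[0,\frac14]$. Therefore
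$$R\ge\frac{2\delta_0\sqrt Z}{5j}=\Omega\Big(\frac{(2a^2)^{L/2}}{L}\Big).$$
If $a$ is close enough to $1$, this exceeds $n^{1/2-\eta}$ for all large $L$. □

## 7 Discussion

For pairwise models of bounded degree and bounded interaction strength, the original TRW updates solve their variational problem in polynomial time, for any mixture of trees and without damping. On grids they do so in nearly linear time. The example of Section 6 shows what makes general graphs harder: many weak effects can combine at a common ancestor. Our schedule deals with one scale of the descendant count $\omega$ at a time, and there are only logarithmically many scales.

The results have limits. The constants grow very quickly with $B$ and $D$, so we make no claim about practical speed. The schedule depends on $B$, and we do not claim that it decreases the bound at every update, as the scan of [14] does for monotonic chains. The proofs do not cover max-product, hard constraints or regions larger than pairs. Theorem 3 counts parallel rounds of schedules that serve all $B$-bounded models. It does not apply to schedules that adapt to the messages, and it gives no superlinear bound on the number of updates.

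Two questions remain open. The first is whether the exponent in Theorem 1 can be made independent of $B$ and $D$. The second is whether every graph of bounded degree has a halving schedule with a nearly linear number of updates.

## References

[1] A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23, 2013.

[2] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

[3] S. Beigi and A. Gohari. Monotone measures for non-local correlations. *IEEE Transactions on Information Theory*, 61, 2015.

[4] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[5] J. Domke. Dual decomposition for marginal inference. In *AAAI*, 2011.

[6] A. Globerson and T. Jaakkola. Convergent propagation algorithms via oriented trees. In *UAI*, 2007.

[7] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30, 1980.

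[8] W. Hackbusch. *Multi-Grid Methods and Applications*. Springer, 1985.

[9] T. Hazan and A. Shashua. Convergent message-passing algorithms for inference over general graphs with convex free energies. In *UAI*, 2008.

[10] T. Heskes. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. *Journal of Artificial Intelligence Research*, 26, 2006.

[11] H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, 37, 1966.

[12] F. Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. In *NeurIPS*, 2019.

[13] V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 28, 2006.

[14] T. Meltzer, A. Globerson and Y. Weiss. Convergent message passing algorithms - a unifying view. In *UAI*, 2009. arXiv:1205.2625.

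[15] T. Roosta, M. J. Wainwright and S. Sastry. Convergence analysis of reweighted sum-product algorithms. *IEEE Transactions on Signal Processing*, 56, 2008.

[16] N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *Journal of Machine Learning Research*, 14, 2013.

[17] M. J. Wainwright, T. Jaakkola and A. S. Willsky. A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, 51, 2005.
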